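# Decomposition without Exhaustive Search for Learning the Structure of Multivariate Regression Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javidian and Valtorta proved that the search for m-separators in a multivariate regression chain graph (MVR CG) can be confined to the nodes of an m-separation tree. Their algorithm searches each node exhaustively, and takes $O(Hm^22^m)$ independence tests for $H$ nodes of size at most $m$. We show that $O(H^2m^6\sum_{i\le k}\binom mi)$ of these same tests suffice. The number $k$ depends only on complete sets of parents and on chains of length two. It can be constant while degrees, chain components and separators have linear size. The bound is optimal up to a fixed polynomial factor for every $k$. We also determine the hereditary classes on which a learner of MVR CGs can run in polynomial time. They are described by five families of excluded induced subgraphs. Our algorithm is polynomial on all of them, using only tests inside nodes. On every other hereditary class, exponentially many tests are necessary even if arbitrary tests are allowed.

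## 1. Introduction

Graphical models describe the conditional independencies of a distribution by separation in a graph. Directed acyclic graphs (DAGs) are the most familiar example, but they are often inadequate when common causes go unobserved. The MVR CGs of Cox and Wermuth (1993) add bidirected edges, which can stand for such causes. The expensive step in learning an MVR CG from independence tests is to find a separator for each nonadjacent pair.

Decomposition is one way to reduce this cost. It was developed for DAGs by Xie et al. (2006), and for LWF and AMP chain graphs by Ma et al. (2008) and Javidian et al. (2020). The main theorem of Javidian and Valtorta (2018) treats MVR CGs. It says that two vertices can be m-separated exactly when they share no node of an m-separation tree, or are m-separated by a subset of a node containing both. Li et al. (2026) extended this localization to maximal ancestral graphs without selection, and applied it recursively. These theorems do not say which subsets of a node to try. Since every chain component lies in one node together with its parents, even a bidirected path leaves exponentially many candidates.

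Other methods bound the search by other parameters. The PC-like algorithm (Sonntag and Peña, 2012) and FCI+ (Claassen et al., 2013) use $n^{O(\Delta)}$ tests for $n$ vertices and maximum degree $\Delta$. L-MARVEL (Akbari et al., 2021) uses $O(n^2+n\delta^22^\delta)$ tests, where for an MVR CG $\delta$ is essentially the largest size of a chain component together with its parents. For DAGs, Franquesa Monés et al. (2026) obtain $n^{O(s)}$ tests, where $s$ is the largest undirected clique size of the essential graph. Their tests are not confined to nodes, and we shall see that no such bound holds for MVR CGs.

In this paper, we strengthen the theorem of Javidian and Valtorta by replacing all subsets of a node with a short list that the learner can generate (Theorem 2). We prove a nearly matching lower bound (Theorem 3) and characterize the tractable hereditary classes (Theorem 5).

We borrow two ideas. One is to deduce ancestral relations from vertices that destroy a separation (Claassen et al., 2013; see also Meek and Sadeghi, 2026). The other is to condition on an initial segment of the resulting order together with a few extra vertices (Shiragur et al., 2024; Franquesa Monés et al., 2026). We add two ingredients. The first carries the consequences of a separation from one node to another using only tests inside nodes. The second shrinks a Markov blanket that may contain an arbitrarily large bidirected component.

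Section 2 fixes terminology. Section 3 explains how separations are propagated, and Section 4 gives the main theorem and algorithm. Section 5 treats optimality and the dichotomy, and Section 6 discusses limitations. Proofs are in Appendices A and B.

## 2. Definitions and Concepts

An *MVR CG* $G$ on $V$ is a simple graph with directed and bidirected edges and no partially directed cycle. We write $pa(v)$, $ch(v)$ and $ne(v)$ for the parents, children and bidirected neighbors of $v$, and put $bd(v)=pa(v)\cup ne(v)$. For a set $D$, the sets $pa(D)$ and $ne(D)$ consist of the parents and neighbors of its members that lie outside $D$. The set $An(D)$ consists of $D$ and its ancestors. We abbreviate $S\cup\{x\}$ and $S\setminus\{x\}$ to $S+x$ and $S-x$.

The *chain components* are the connected components of the bidirected part. They can be listed so that every directed edge points from an earlier component to a later one.

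An interior vertex of a walk is a *collider* if both incident edges of the walk have arrowheads at it. A walk is *$S$-open* if every collider occurrence is in $S$ and every interior noncollider occurrence is outside $S$. Vertices $u,v\notin S$ are *m-separated* by $S$, written $u\perp v\mid S$, if no $S$-open walk joins them. This is equivalent to the usual definition by paths (Koster, 2002). Two sets are m-separated if all pairs between them are. A *v-structure* is a collider between two nonadjacent vertices.

We use two published results.

* **Augmentation criterion** (Richardson and Spirtes, 2002, Theorem 3.18). The augmented graph joins two vertices when some path between them has only colliders in its interior. We have $u\perp v\mid S$ if and only if $S$ separates $u$ from $v$ in the augmented graph of $G[An(S+u+v)]$.
* **Markov equivalence** (Wermuth and Sadeghi, 2012). Two MVR CGs have the same m-separations if and only if they have the same skeleton and v-structures.

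**Definition 1.** Let $T$ be a tree whose *nodes* are subsets of $V$ with union $V$. Deleting an edge $CC'$ leaves two subtrees. Let $V_1,V_2$ be the unions of their nodes, and let $K=C\cap C'$. We call $T$ an *m-separation tree* for $G$ if, for every edge, the sets $V_1\setminus K$ and $V_2\setminus K$ are disjoint and m-separated by $K$.

Thus $V_1\cap V_2=K$, and the nodes containing a given vertex form a subtree. The tree with the single node $V$ is always allowed. Throughout, $T$ has $H$ nodes, each of size at most $m$, and
$$B(m,k)=\sum_{i=0}^{k}\binom mi .$$

A *test* asks whether $u\perp v\mid S$. It is *local* if $S+u+v$ is contained in a node of $T$. We assume faithfulness and correct answers. To *learn* $G$ is to output its skeleton and v-structures. All algorithms are deterministic.

**Definition 2.** Let $c(G)$ be the largest size of a set of pairwise adjacent parents of one vertex. For nonadjacent $u,v$, let $f(u,v)$ be the largest of the numbers
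$$\min\{|ch(u)\cap pa(v)|,\ |ch(u)\cap ne(v)|\},$$
$$\min\{|ch(v)\cap pa(u)|,\ |ch(v)\cap ne(u)|\},$$
$$\min\{|pa(u)\cap pa(v)|,\ |ne(u)\cap ne(v)|\}.$$
The *fan number* $f(G)$ is the maximum of $f(u,v)$, or $0$ if $G$ is complete.

So $f(u,v)$ is large only when $u$ and $v$ are joined by many colliders and also by many noncolliders, all with the same mark at $u$ and the same mark at $v$. The fan number is $0$ for DAGs, for bidirected graphs, and whenever the skeleton has no 4-cycle.

## 3. Propagation of Separations along m-Separation Trees

For $b\notin S$, define
$$J(b,S)=S\cup\{z\notin S+b:\ z\perp b\mid S\}.$$
If $a\perp b\mid S$, put
$$U(a,b,S)=V\setminus\bigl(J(a,S)\cup J(b,S)\bigr).$$
This set contains every collider between $a$ and $b$, and it is closed under descendants (Lemma 3). It therefore gives information about the order of the vertices. The difficulty is that $S$ may have been found in one node while the information is needed in another, which need not contain $S$. The following procedure overcomes this.

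**Algorithm 1: Spread$(b,S,C_0)$**, where $S+b\subseteq C_0$.

1. Set $L_{C_0}=S$.
2. Visit the nodes containing $b$, moving outward from $C_0$. At a node $C$, compute $I_C=J(b,L_C)\cap C$ by testing $z\perp b\mid L_C$ for every $z\in C\setminus(L_C+b)$.
3. On moving from $C$ to an adjacent node $C'$, set $L_{C'}=I_C\cap C'$.

**Theorem 1.** *Algorithm 1 performs at most $Hm$ tests, all local.*

*(a) If $z\perp b\mid S$ and $z$ shares a node with $b$, then one of these tests separates $z$ from $b$.*

*(b) Suppose that $a\in C_0$, that $a\perp b\mid S$, and that $S\subseteq An(\{a,b\})$. Then $I_C=J(b,S)\cap C$ for every node $C$ containing $a$ and $b$.*

Under the hypothesis of (b), two calls compute $U(a,b,S)$ exactly in all nodes containing $a$ and $b$.

**Example 1.** Let $y\to p_i\to v$ for $i=1,\dots,t$, with nodes $C_0=\{y,p_1,\dots,p_t\}$ and $C_1=\{p_1,\dots,p_t,v\}$. No two vertices of $C_1$ are separated by a subset of $C_1$. In $C_0$ we find $p_1\perp p_2\mid y$. Spread$(p_1,\{y\},C_0)$ passes $\{p_2,\dots,p_t\}$ to $C_1$, where $v$ is found dependent on $p_1$. Together with the symmetric call, this proves $v\in U(p_1,p_2,\{y\})$, although no test involves both $v$ and $y$.

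## 4. Decomposition of Structural Learning with Few Tests

Our main result is the following.

**Theorem 2.** *Let $T$ be an m-separation tree for an MVR CG $G$, and let $k\ge c(G)+f(G)$. Given $T$ and $k$, Algorithm 3 below performs*
$$O\bigl(H(H+m^2)\,m^4\,B(m,k)\bigr)$$
*tests, all local. Two vertices $u,v$ are m-separated by some subset of $V$ if and only if*

*(i) no node of $T$ contains both, or*

*(ii) they are m-separated by one of the sets that the algorithm tests for them.*

*The algorithm learns $G$, with polynomial computation per test.*

If answers are stored and reused, there are never more than $H\binom m2 2^{m-2}$ distinct tests, the cost of exhaustive search. For fixed $k$ the number is polynomial.

The algorithm maintains three objects:

* an undirected graph $\Gamma$ containing the skeleton;
* a separator $S_{ab}$ for each edge $ab$ deleted from $\Gamma$;
* an ordered partition of each node $C$. The *rank* $r_C(x)$ is the position of the class containing $x$.

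Candidate separators are built from a few sets read off from these objects. Fix a node $C$, distinct $u,v\in C$, and $W\subseteq C-v$. In the next three definitions, adjacency refers to $\Gamma$.

* $W^\circ$ is obtained from $W$ by removing every $x$ that is adjacent to two nonadjacent vertices $a,b\in W$ with $x\in S_{ab}$.
* $N(u)$ is the set of vertices of $W^\circ$ adjacent to $u$.
* $N'(u)$ is the set of $x\in N(u)$ such that $u\in S_{xy}$ for every $y\in N(u)-x$ nonadjacent to $x$.

The *templates* of $u$ are the sets
$$N_i(u)=\{x\in N(u):r_C(x)\ge i\}\quad(1\le i\le m+1),$$
the set $N'(u)$, and, if $uv$ has been deleted, the set $N(u)\setminus S_{uv}$. They include $N(u)$ and $\emptyset$. We write $\triangle$ for symmetric difference.

**Algorithm 2: Search$(v,C)$.** Let $P=\{x\in C:r_C(x)<r_C(v)\}$.

1. For every $Q\subseteq C-v$ with $|Q|\le k$, put $Z=P\cup Q$. Test $x\perp v\mid Z-x$ for all $x\in Z$, and run Spread$(v,Z,C)$.
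2. Set $Z=P$.
3. Compute $W=\{x\in Z:\ x\not\perp v\mid Z-x\}$.
4. For every $u\in C-v$, every template $M$ of $u$, and every $Q\subseteq W$ with $|Q|\le k$, test
$$u\perp v\mid W\setminus\bigl((M\triangle Q)+u\bigr).$$
5. If line 4 separated no $u\in W$ from $v$, stop. Otherwise choose such a $u$ and its separator $S$. Add vertices of $W-u$ to $S$ one at a time, keeping $u\perp v\mid S$, until none can be added. Set $Z=S+u$ and return to line 3.

Search only performs tests. All updates are made by the main algorithm.

**Algorithm 3: Recovery of an MVR CG** from $T$ and $k$.

1. Join two vertices in $\Gamma$ if they share a node. Give every node the partition with one class, and mark every node.
2. While some node $C$ is marked, unmark it and run Search$(v,C)$ for all $v\in C$. Then, for each edge $ab$ of $\Gamma$ whose ends were separated in these calls, say by $S$ in the node $C_0$, do the following.
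   * Remove vertices from $S$ one at a time, keeping $a\perp b\mid S$, until none can be removed. Store the result as $S_{ab}$, and delete $ab$.
   * Run Spread$(a,S_{ab},C_0)$ and Spread$(b,S_{ab},C_0)$. This gives $U=U(a,b,S_{ab})$ within every node containing $a$ and $b$.
   * In every such node, replace each class $X$ by $X\setminus U$ followed by $X\cap U$, omitting empty classes. Mark the node.
3. Output $\Gamma$. Declare an unshielded triple $a,x,b$ a v-structure if $a,b$ share a node and $x\notin S_{ab}$.

## 5. Complexity Analysis and Advantages

### 5.1 A Lower Bound

Let $X$ be a set of pairwise nonadjacent vertices, let $u,v\notin X$, and let $I\subseteq X$. Define two *fans* on $X+u+v$:

| | for $x\in I$ | for $x\in X\setminus I$ |
|---|---|---|
| $F^1_I$ | $u\to x\to v$ | $u\to x\leftrightarrow v$ |
| $F^2_I$ | $u\leftarrow x\to v$ | $u\leftrightarrow x\leftrightarrow v$ |

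The *shielded fans* are $\bar F^1$, obtained from $F^1_\emptyset$ by adding $u\to v$, and $\bar F^2$, obtained from $F^2_\emptyset$ by adding $u\leftrightarrow v$. All these graphs are MVR CGs.

**Theorem 3.** *Let $H\ge1$, $m\ge3$ and $k\ge2$. There is a tree $T$ with $H$ nodes of size $m$ such that learning the MVR CGs with m-separation tree $T$ and $c(G)+f(G)\le k$ takes, in the worst case, at least*
$$H\bigl(B(m-2,k-1)-1\bigr)\ \ge\ H\Bigl(\frac{B(m,k)}{4m}-1\Bigr)$$
*tests. This holds even if nonlocal tests are allowed.*

Hence the factor $B(m,k)$ in Theorem 2 is optimal up to a polynomial whose degree does not depend on $k$. The hard instances are triangle-free. In particular, no bound $n^{O(s)}$ in terms of a clique size $s$ is possible for MVR CGs.

### 5.2 Learning without Knowledge of k

A *book* at $v$ is a set $Y$ of vertices adjacent to $v$ such that one member of $Y$ is adjacent to all the others, and any two nonadjacent members form a v-structure at $v$. Let $\beta(G)$ be the largest size of a book, or $0$ if there is none.

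For the output $\Gamma$ of Algorithm 3, define $\beta(\Gamma)$ in the same way. Here we use the declared v-structures and require $Y+v$ to lie in a node.

**Theorem 4.** *Run Algorithm 3 for $k=0,1,2,\dots$, and stop as soon as its output satisfies $3\beta(\Gamma)\le2k$. This procedure learns every MVR CG using only local tests. It stops no later than*
$$k^*(G)=\max\bigl\{c(G)+f(G),\ \lceil 3\beta(G)/2\rceil\bigr\}.$$

Suppose, for instance, that any two vertices have at most $q$ common adjacent vertices. Then $c\le q+1$, $\beta\le q+1$ and $f\le q/2$, so $k^*\le\lceil3(q+1)/2\rceil$. In particular, all MVR CGs whose skeleton has no 4-cycle are learned in polynomial time.

**Example 2.** Join $u$ to $v$ by $t$ paths $u\to a_i\to b_i\to v$ and $t$ paths $u\to x_i\leftrightarrow y_i\leftrightarrow v$. There are $4t+2$ vertices. Every separator of $u$ and $v$ has at least $t$ elements, and every m-separation tree has a node of size at least $3t+2$. The bounds quoted in Section 1 for exhaustive decomposition, the PC-like algorithm, FCI+ and L-MARVEL are all exponential in $t$. Here $c=\beta=1$ and $f=0$, so our procedure stops by $k=2$.

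### 5.3 The Tractable Hereditary Classes

A class of MVR CGs is *hereditary* if it is closed under relabeling and induced subgraphs. For $t\ge1$, the *obstructions of order $t$* are the following five graphs on $2t+2$ vertices:

* the complete DAG;
* the shielded fans $\bar F^1$ and $\bar F^2$;
* the fans $F^1_I$ and $F^2_I$ with $|I|=t$.

**Theorem 5.** *Let $\mathcal C$ be a hereditary class of MVR CGs.*

*(a) Suppose that, for some $t$, no member of $\mathcal C$ is Markov equivalent to an obstruction of order $t$. Then $k^*$ is bounded on $\mathcal C$. Thus the procedure of Theorem 4 runs in polynomial time on $\mathcal C$, for every m-separation tree.*

*(b) Otherwise, consider any algorithm that learns all MVR CGs, and give it the one-node tree. For every even $n\ge4$, it performs at least*
$$\binom{n-2}{(n-2)/2}-1=\Omega(2^n/\sqrt n)$$
*tests on some $n$-vertex member of $\mathcal C$.*

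Classes of bounded degree fall under (a), as do classes in which chain components together with their parents have bounded size. Example 2 shows that (a) goes beyond both.

## 6. Discussion and Conclusion

The localization theorem for MVR CGs remains true when the subsets of each node are restricted to a list of nearly optimal length. Every test stays inside a node, so only the marginal distributions of the nodes are needed. The result therefore also applies when different nodes are observed in different databases. By Theorem 5, allowing nonlocal tests does not enlarge the collection of hereditary classes on which a general learner can be polynomial.

Our results concern exact answers under faithfulness, and we make no finite-sample or empirical claim. The polynomial factor in Theorem 2 has not been optimized. If the graph is known to be a DAG and nonlocal tests are available, the bound of Franquesa Monés et al. (2026) can be smaller than ours. The analysis of Algorithm 2 uses the absence of partially directed cycles, so it does not cover general ancestral graphs.

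## Appendix A. Proofs of Theoretical Results

Lemmas 1–3 are known in substance; see Javidian and Valtorta (2018), Claassen et al. (2013) and Franquesa Monés et al. (2026), respectively. Lemma 4 is a variant of the Markov blanket description of Richardson (2003). We prove the forms that we need.

**Lemma 1.** *For every chain component $\tau$, some node of $T$ contains $\tau\cup pa(\tau)$.*

*Proof.* Any two vertices of $Y=\tau\cup pa(\tau)$ are joined by a path whose interior vertices are colliders. Suppose that $Y$ meets both $V_1\setminus K$ and $V_2\setminus K$ for some edge of $T$. Such a path then has a subpath from one of these sets to the other with its interior in $K$. This subpath is $K$-open, a contradiction.

So each edge of $T$ can be directed towards a side containing $Y$. Let $C$ be a sink of this orientation, and suppose $y\in Y\setminus C$. Then $y$ occurs in some branch at $C$. The edge to that branch points towards $C$, so $y$ lies on both of its sides. Hence $y\in K\subseteq C$, a contradiction. ∎

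**Lemma 2.** *Let $u\perp v\mid S$.*

*(a) If $S\subseteq S'\subseteq An(S+u+v)\setminus\{u,v\}$, then $u\perp v\mid S'$.*

*(b) If no single vertex can be removed from $S$ while keeping the separation, then $S\subseteq An(\{u,v\})$.*

*Proof.* In (a), the augmentation criterion uses the same undirected graph for $S$ and $S'$.

For (b), suppose otherwise, and choose $x\in S\setminus An(\{u,v\})$ with no proper descendant in $S$. The augmented graph used for $S-x$ omits $x$ and is a subgraph of the one used for $S$. So $S-x$ is also a separator, a contradiction. ∎

**Lemma 3.** *Let $a\perp b\mid S$. The set $U(a,b,S)$ omits $a$ and $b$, contains every collider between $a$ and $b$, and is closed under descendants.*

*Proof.* We have $a\in J(b,S)$ and $b\in J(a,S)$. A collider between $a$ and $b$ is outside $S$ and adjacent to both, so it lies in $U$.

Let $z\in U$ and $z\to z'$. Take $S$-open walks from $a$ and from $b$ to $z$, and extend both by $z\to z'$. They remain $S$-open, so $z'\notin\{a,b\}$. If $z'\in S$, joining them at $z'$ gives an $S$-open walk from $a$ to $b$. Hence $z'\notin S$, and $z'\in U$. ∎

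Let $v$ lie in the chain component $\tau$, and let $Z\subseteq V-v$. Write $D(Z)$ for the connected component of $v$ in $G[(Z+v)\cap\tau]$. Note that $ne(D(Z))$ is disjoint from $Z$. We call $Z$ *closed for $v$* if, with $D=D(Z)$,

* $pa(D)\subseteq Z$, and
* no vertex of $Z$ is a proper descendant of a vertex of $ne(D)+v$.

**Lemma 4.** *Let $Z$ be closed for $v$, let $D=D(Z)$, and let $u\in Z$. Then $u\not\perp v\mid Z-u$ if and only if $u\in D\cup pa(D)$.*

*Proof.* If $u\in D\cup pa(D)$, there is a path from $v$ to $u$ whose interior vertices are colliders in $D$. It is $(Z-u)$-open.

Conversely, take a shortest $(Z-u)$-open walk from $v$ to $u$. Neither end occurs in its interior. Whenever the walk leaves a vertex by a tail, it follows directed edges until it reaches a collider or $u$. That vertex therefore has a proper descendant in $Z$. In particular, the first edge has an arrowhead at $v$.

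Let $x$ be the first vertex after $v$ that is not a collider, allowing $x=u$. All earlier vertices lie in $D$, and $x\in D\cup pa(D)\cup ne(D)$. If $x=u$, then $u\in D\cup pa(D)$, because $u\in Z$. Otherwise $x\notin Z+v$, so $x\in ne(D)$. The walk then enters $x$ by a bidirected edge and leaves it by a tail. This contradicts closedness. ∎

**Lemma 5.** *Let $K,V_1,V_2$ belong to an edge of $T$. Let $b\in K$ and $S\subseteq V_1-b$, and put $L=J(b,S)\cap K$.*

*(a) $J(b,S)\cap V_2\subseteq J(b,L)$.*

*(b) If $S\subseteq An(L+b)$, then $J(b,L)\subseteq J(b,S)$.*

*Proof.* Write $J=J(b,S)$. We first observe:
$$\text{if } S\subseteq J'\subseteq J,\text{ then a walk starting at } b \text{ is } S\text{-open exactly when it is } J'\text{-open.}\tag{1}$$
Indeed, each noncollider of an $S$-open walk from $b$ lies outside $S$ and is itself reached by an $S$-open walk. So it lies outside $J$. Conversely, on a $J'$-open walk from $b$, the first collider outside $S$ would be a vertex of $J\setminus S$ reached by an $S$-open walk. This is impossible.

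(a) Vertices of $J\cap K$ lie in $L$. So let $z\in J\cap(V_2\setminus K)$, and put $J_1=J\cap V_1$. By (1), no $J_1$-open walk joins $z$ to $b$.

Suppose that there is an $L$-open walk from $z$ to $b$. Let $x$ be its first vertex that lies in $V_1$ and is not a collider, allowing the last vertex. Let $\pi$ be the part from $z$ to $x$. The last vertex before $x$ that is not a collider lies in $V_2\setminus K$, and the colliders in between lie in $K$. By Definition 1, $x\in K$. Since $x\notin L$, it follows that $x\notin J$.

The walk $\pi$ is $J_1$-open, so $x\ne b$. As $x\notin J$, there is an $S$-open walk $\pi'$ from $x$ to $b$. It is $J_1$-open by (1). If $\pi$ has a tail at $x$, then $\pi$ followed by $\pi'$ is $J_1$-open, a contradiction.

Otherwise the original walk leaves $x$ by a tail, and follows directed edges to a vertex of $L+b$. Let $\sigma$ be this directed path, stopped at its first vertex in $J_1+b$. If $\sigma$ ends at $b$, then $\pi$ followed by $\sigma$ is $J_1$-open. If it ends in $J_1$, follow $\pi$, then $\sigma$, then $\sigma$ backwards, then $\pi'$. This walk is also $J_1$-open. Both cases are contradictions, so $z\perp b\mid L$.

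(b) Let $z\in J(b,L)$. If $z\in L\cup S$, then $z\in J$. Otherwise $z\perp b\mid L$, and Lemma 2(a) gives $z\perp b\mid L\cup S$. By (1), $z\perp b\mid S$. ∎

**Lemma 6.** *For $j=1,2$, the graphs $F^j_I$ and $\bar F^j$ answer all tests alike, except that $u\perp v\mid I$ holds in $F^j_I$ and fails in $\bar F^j$.*

*Proof.* Adjacent vertices are never separated. In both graphs, every interior occurrence of $v$ on a walk is a collider. Every interior occurrence of $u$ is a noncollider if $j=1$, and a collider if $j=2$.

A walk between distinct members of $X$ passes through $u$ or $v$. So, in both graphs, $S$ separates two members of $X$ exactly when $v\notin S$ and also $u\in S$ (for $j=1$) or $u\notin S$ (for $j=2$).

Finally, the paths between $u$ and $v$ in $F^j_I$ are $u,x,v$ with $x\in X$. They are all blocked exactly when $S=I$. ∎

**Proof of Theorem 1.** Locality and the count are immediate.

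Apply Lemma 5(a) along the path from $C_0$ to a node $C$ containing $b$, each time with the current conditioning set in the role of $S$. This gives $J(b,S)\cap C\subseteq I_C$. A vertex outside $S$ can first enter one of the sets $I_C$ only through a test that separates it from $b$. This proves (a).

For (b), use induction along the path from $C_0$ to $C$, whose nodes all contain $a$ and $b$. If the claim holds at one node, then the set passed to the next is $L=J(b,S)\cap K$. It contains $a$, so $S\subseteq An(L+b)$. Both parts of Lemma 5, applied to the original $S$, give the claim at the next node. ∎

**Proof of Theorem 3.** Take $H$ disjoint nodes of size $m$, joined in any tree. On each node put a fan $F^1_I$ with $|X|=m-2$ and $|I|\le k-1$, choosing $I$ separately for each node. Then $c(G)=1$ and $f(G)\le k-1$. Different choices give different v-structures.

An adversary keeps, for each node, the list of sets $I$ that are still possible. By Lemma 6, the answer to a test depends on the choices only if it tests the pair $u,v$ of one node and its conditioning set meets that node in a listed set $I$. If the list has at least two members, the adversary answers "dependent" and removes $I$. In all other cases it gives the answer common to the remaining choices.

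Each test removes at most one set. The learner cannot finish before each list has been reduced from $B(m-2,k-1)$ members to one. The second bound follows from
$$B(m,k)\le4B(m-2,k)\le4m\,B(m-2,k-1).\qquad∎$$

**Proof of Theorem 5.** (a) By Ramsey's theorem, there is $\ell$ such that every graph on $\ell$ vertices has a complete set of size $2t$ or an independent set of size $4t$. Let $G\in\mathcal C$.

Suppose that $G$ has a book $Y$ at $v$ with $|Y|>\ell$. Let $u\in Y$ be adjacent to all other members. A complete set of size $2t$ in $Y-u$ would induce a complete graph together with $u$ and $v$, which is excluded. So $Y-u$ contains $4t$ pairwise nonadjacent vertices. Their edges to $v$ all have arrowheads at $v$, and $2t$ of them have edges with the same mark at $u$. Together with $u$ and $v$, these induce a graph with the skeleton and v-structures of $\bar F^1$ or $\bar F^2$. This is also excluded. Hence $\beta(G)\le\ell$. A nonempty complete set of parents is a book, so $c(G)\le\ell$.

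Suppose next that $f(u,v)\ge2t\ell$. After exchanging $u$ and $v$ if necessary, the two sets in the relevant minimum of Definition 2 lie in $pa(v)$ and $ne(v)$. Any $x\in bd(v)$, together with the vertices of $bd(v)$ adjacent to it, is a book and so has at most $\ell$ members. We can therefore greedily choose $t$ vertices from each of the two sets, all pairwise nonadjacent. With $u$ and $v$ they induce $F^1_I$ or $F^2_I$ with $|I|=t$, a contradiction.

So $c$, $f$ and $\beta$ are bounded on $\mathcal C$, and Theorem 4 applies.

(b) Let $n=2t+2$. Some member of $\mathcal C$ is equivalent to an obstruction of order $t$. There are three cases.

* It is equivalent to $F^j_I$. By relabeling, all $\binom{2t}{t}$ choices of $I$ occur in $\mathcal C$. The adversary above forces $\binom{2t}{t}-1$ tests.
* It is equivalent to $\bar F^j$. By Lemma 6, the learner must test $u\perp v\mid I$ for all $2^{2t}$ sets $I$. Otherwise it would give the same output on some $F^j_I$.
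* It is complete. We use the known clique argument (Zhang et al., 2024; Franquesa Monés et al., 2026). Fix $u,v$ and $S\subseteq V\setminus\{u,v\}$. Take a complete DAG whose order begins with $S,u,v$, and delete $u\to v$. Its only separation is $u\perp v\mid S$. So all $2^{2t}$ sets $S$ must be tested. ∎

## Appendix B. Proofs for Correctness of the Algorithms

In this appendix, adjacency refers to $G$ unless $\Gamma$ is mentioned, and $c=c(G)$. An edge of $\Gamma$ is *false* if its ends are nonadjacent. A pair is *settled* if it is not a false edge.

For every $k$, Algorithm 3 maintains the following invariants.

* **(I1)** $\Gamma$ contains the skeleton of $G$.
* **(I2)** If $a,b$ share a node and $ab\notin\Gamma$, then $S_{ab}$ separates them and lies in $An(\{a,b\})$. A vertex adjacent to both belongs to $S_{ab}$ exactly when it is a noncollider between them.
* **(I3)** If $x,y\in C$ and $x$ is an ancestor of $y$, then $r_C(x)\le r_C(y)$.
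* **(I4)** If $a,b,x\in C$, $ab\notin\Gamma$, and $x$ is a collider between $a$ and $b$, then $r_C(x)\ne r_C(a)$.

Invariant (I1) follows from Lemma 1, since only separated pairs are deleted. Invariant (I2) follows from Lemma 2(b). By (I2) and Theorem 1(b), the sets $U$ are computed correctly. Lemma 3 then gives (I3) and (I4), since classes are never merged.

**Lemma 7.** *Let $k\ge c$. Suppose that every false edge $uv$ of the final graph $\Gamma$ satisfies $f(u,v)\le k-c$. Then the final graph has no false edge.*

*Proof.* The tests of Search$(v,C)$ depend on the maintained objects only through $r_C$, the graph $\Gamma[C]$, and the stored separators of pairs in $C$. Any change to these marks $C$. So the last calls for $C$ use their final values, and every pair separated in those calls is absent from the final $\Gamma$. We refer to these values and calls throughout.

**Step 1: the induction.** List the chain components so that directed edges point forward. Let $\tau$ be a component, and let $E$ be the union of the earlier ones. Assume that all pairs in $E$ are settled. We show that all pairs in $E\cup\tau$ are settled. We will often use the following fact:
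$$\text{no vertex of } E\cup\tau \text{ is a proper descendant of a vertex of } \tau.\tag{2}$$

By Lemma 1, fix a node $C\supseteq\tau\cup pa(\tau)$, and write $r=r_C$. For $x\in\tau$, let
$$Q_x=\{p\in pa(x):r(p)=r(x)\}.$$
By (I3), all other parents of $x$ have smaller rank. Two nonadjacent members of $Q_x$ would be a settled pair, contradicting (I4). Hence
$$|Q_x|\le c\qquad(x\in\tau).\tag{3}$$

Now use induction on the rank $\rho$. Put $A=E\cup\{x\in\tau:r(x)<\rho\}$, and assume that all pairs in $A$ are settled. It suffices to prove:

> (†) Let $v\in\tau$ have rank $\rho$, and let $u\in(E\cup\tau)-v$. If all pairs between $u$ and $A$ are settled, then $uv$ is settled.

Indeed, we apply (†) first to all $u\in A$, and then to all $u\in\tau$ of rank $\rho$. In proving (†), we may assume that $u,v$ are nonadjacent and share a node.

**Step 2: line 1 of Search$(v,C)$.** Put $Z=P\cup Q_v$ and $D=D(Z)$. By (3), line 1 considers this set.

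The set $Z$ is closed for $v$. It contains $pa(v)$. Also $D-v\subseteq P$, and by (I3) the set $P$ contains all ancestors in $C$ of its members. This gives $pa(D)\subseteq Z$. It also shows that $P$ contains no descendant of $ne(D)+v$, which is a subset of $C\setminus P$. By (2), neither does $Q_v$.

Suppose that $u\notin D\cup pa(D)\cup ne(D)$. By (2), the set $Z+u$ is closed, and $D(Z+u)=D$. Lemma 4 gives $u\perp v\mid Z-u$. If $u\in Z$, this is tested directly. Otherwise Spread$(v,Z,C)$ separates $u$ from $v$, by Theorem 1(a). In both cases $uv$ is settled.

This argument covers every $u$ when $Q_v\ne\emptyset$, because then $D=\{v\}$. To see this, let $p\in Q_v$ and suppose $x\in ne(v)\cap P$. The only possible edge between $p$ and $x$ is $p\to x$, which (I3) excludes. So $p,x$ are a settled nonadjacent pair in $A$. But $v$ is a collider between them and $r(v)=r(p)$, contrary to (I4).

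It remains to treat the case where $Q_v=\emptyset$ and $u\in\tau\cup pa(\tau)\subseteq C$.

**Step 3: the loop in lines 3–5.** We claim that $Z$ is closed for $v$ at every execution of line 3. By Lemma 4, this implies
$$W=(D-v)\cup pa(D)\subseteq A,\qquad\text{where } D=D(Z).\tag{4}$$

The initial set $Z=P$ is closed by Step 2. Let $Z'=S+u'$ be produced in line 5, where $u'$ is the vertex chosen there. Then $Z'\subseteq W$ and $D(Z')\subseteq D$. Every vertex of $pa(D(Z'))$ lies in $W$ and in $An(S+u'+v)$. If it were outside $Z'$, it could still be added to $S$, by Lemma 2(a). Thus $pa(D(Z'))\subseteq Z'$, and $Z'$ is closed by (2).

Fix one execution of line 4. Call $y\in C\cap(E\cup\tau)$ *eligible* if $y\ne v$, $y$ is nonadjacent to $v$, and all pairs between $y$ and $A$ are settled. The vertex $u$ is eligible, and so is every vertex of $W$ nonadjacent to $v$. For eligible $y$, let $R_y$ be the set of vertices of $D$ adjacent to $y$. Then
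$$y\perp v\mid W\setminus(R_y+y).\tag{5}$$
To prove this, put $Z'=(W\setminus R_y)+y$. Since $y$ is adjacent to no vertex of $D\setminus R_y$, we have $D(Z')\subseteq D\setminus(R_y+y)$ and $y\notin pa(D(Z'))$. The set $Z'$ contains $pa(D)$, so it is closed by (2). Now (5) follows from Lemma 4.

Call an eligible $y$ *caught* if $R_y$ differs from one of its templates in at most $k$ vertices. By (5), line 4 separates every caught vertex from $v$.

On $W+y$ the graph $\Gamma$ agrees with the skeleton. By (I2), $W^\circ$ consists of the vertices of $W$ that are not noncolliders between two nonadjacent vertices of $W$. No vertex of $D$ has a child in $W$. Therefore
$$D-v\subseteq W^\circ\qquad\text{and}\qquad R_y=N(y)\cap D.$$

**Step 4: the templates.** Consider the condition
$$W^\circ\setminus D\subseteq pa(v).\tag{$*$}$$

*Claim 1. Under $(*)$, an eligible $y$ is caught or is adjacent to at most $k-c$ vertices of $ne(v)$.*

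By $(*)$, we have $N(y)\setminus R_y\subseteq pa(v)$.

Suppose first that $yv\notin\Gamma$. The members of $N(y)\setminus R_y$ are noncolliders between $y$ and $v$, so they lie in $S_{yv}$. By (I2) and (2), $S_{yv}$ is disjoint from $\tau$. Hence $R_y=N(y)\setminus S_{yv}$, which is a template.

Otherwise $yv$ is a false edge, so $f(y,v)\le k-c$. Assume that $y$ is adjacent to more than $k-c$ vertices of $ne(v)$.

* If $y\in\tau$, those vertices form $ne(y)\cap ne(v)$. Hence $|pa(y)\cap pa(v)|\le k-c$. This set contains $N(y)\setminus R_y$, so the template $N(y)$ catches $y$.
* If $y\in E$, those vertices form $ch(y)\cap ne(v)$. Hence $|ch(y)\cap pa(v)|\le k-c$. The members of $R_y$ are children of $y$, so $R_y\subseteq N'(y)$ by (I2). Every member of $N'(y)\setminus R_y$ is a parent of $v$ lying in $ch(y)$ or in $bd(y)$. Those in $bd(y)$ are pairwise adjacent, by (I2) and the definition of $N'(y)$. So there are at most $c$ of them. Thus $|N'(y)\setminus R_y|\le k$, and $y$ is caught.

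*Claim 2. If $(*)$ holds and $D-v\subseteq ne(v)$, then every eligible vertex is caught.*

Here $R_y\subseteq ne(v)$. By Claim 1, either $y$ is caught or $|R_y|\le k-c$. In the latter case the empty template catches it.

*Claim 3. If some vertex of $W$ is nonadjacent to $v$, then some vertex of $W$ is caught.*

Suppose that $(*)$ fails, and take $y\in W^\circ\setminus D$ that is not a parent of $v$. Then $y$ is eligible, and $R_y\ne\emptyset$ by (4). Let $d\in R_y$ have the least rank $i$, so that $R_y\subseteq N_i(y)$. Consider $z\in N_i(y)\setminus R_y$. As $y\to d$, the vertex $y$ is a noncollider between $z$ and $d$. Since $y\in W^\circ$, the vertices $z$ and $d$ are adjacent. Since $z\in pa(\tau)$, the edge is $z\to d$. Together with $r(z)\ge i$ and (I3), this gives $z\in Q_d$. By (3), $y$ is caught.

Now suppose that $(*)$ holds. If $D-v\subseteq ne(v)$, apply Claim 2. Otherwise choose $y\in D-v$ nonadjacent to $v$, with the least possible rank $i$. By Claim 1, we may assume that $y$ is adjacent to at most $k-c$ vertices of $ne(v)$. The members of $R_y\setminus N_i(y)$ have rank below $i$, so they lie in $ne(v)$ by the choice of $y$. The members of $N_i(y)\setminus R_y$ are parents of $y$ of rank at least $i$, so they lie in $Q_y$. Thus
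$$|R_y\triangle N_i(y)|\le(k-c)+c,$$
and $y$ is caught. This proves Claim 3.

At the last execution of line 4, no vertex of $W$ is caught. By Claim 3, every vertex of $W$ is then adjacent to $v$. So the hypotheses of Claim 2 hold, and $u$ is caught. This proves (†) and the lemma. ∎

**Proof of Theorem 2.** We first count tests, for arbitrary $k$.

At each return to line 3 of Search, the new $W$ is contained in $S$, which is a proper subset of the old $W$. So the loop runs at most $m$ times. There are at most $m+3$ templates, so each iteration takes $O(m^2B(m,k))$ tests. Line 1 takes $O(HmB(m,k))$ tests. Thus one call of Search takes $O((Hm+m^3)B(m,k))$ tests.

A node is marked again only when an edge inside it is deleted. It is therefore processed at most $1+\binom m2$ times, with at most $m$ calls each time. There are at most $H\binom m2$ deletions, each costing $O(m^2+Hm)$ tests. The total is $O(H(H+m^2)m^4B(m,k))$. Every test is local, and the work per test is polynomial.

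If $k\ge c(G)+f(G)$, then Lemma 7 and (I1) show that the final $\Gamma$ is the skeleton. So every nonadjacent pair sharing a node has been separated by a test. If $u,v$ share no node, their subtrees are disjoint, and the set $K$ of an edge between these subtrees m-separates them. Adjacent vertices cannot be separated. This proves the stated equivalence.

By Lemma 1, the three vertices of a v-structure share a node. Hence (I2) shows that line 3 of Algorithm 3 declares exactly the v-structures of $G$. ∎

**Proof of Theorem 4.** Consider the output for some $k$, and put $\beta=\beta(\Gamma)$. A nonempty complete set of parents of $v$ lies in a node with $v$, and is a book in $\Gamma$. So $c\le\beta$.

Let $uv$ be a false edge with $f(u,v)\ge1$. After exchanging $u$ and $v$ if necessary, the relevant minimum in Definition 2 gives sets $X\subseteq pa(v)$ and $X'\subseteq ne(v)$. Each has at least $f(u,v)$ members, all adjacent to $u$. The vertex $u$ is a parent or neighbor of a member of $X'$. By Lemma 1, the set $Y=(X\cup X')+u$ therefore lies in a node with $v$. By (I1) and (I2), it is a book at $v$ in $\Gamma$. Hence $f(u,v)\le\beta/2$.

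If $3\beta\le2k$, the hypotheses of Lemma 7 hold, so the output is correct. Finally, when $k=k^*(G)$, the output is correct by Theorem 2. Then $\beta(\Gamma)\le\beta(G)$, and the stopping condition is met. ∎
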